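# A Soft-Window Posterior Attains the Exact Adaptive Bound in Sharp and Fuzzy Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a regression discontinuity (RD) effect can be estimated when smoothness is unknown, and whether soft windows weighted by their marginal likelihood reach that accuracy. We study the sharp design and the principal-stratification fuzzy design, with student-$t$ errors and no covariates. The outcome model must be correct in a fixed neighborhood of the threshold and may be arbitrarily wrong elsewhere. We construct one prior from nested random windows and polynomials of a fixed degree $r$, with bounds assumed to contain the true threshold values. Over every Taylor or Hölder class of order $\delta\le r+1$, the full-data posterior concentrates within $(1+o(1))\,\Omega\,(2\log\log n/n)^{\delta/(2\delta+1)}$ of the effect. Here $\Omega$ is an optimal recovery constant determined by the class and the Fisher information. No estimator attains a smaller constant in probability, except on a Lebesgue-null set of values of $\delta$. When the Taylor remainder has a nondegenerate leading term, the same posterior contracts at the rate $n^{-\delta/(2\delta+1)}$, with no logarithm. The results extend to other regular parametric outcome models.

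## 1. INTRODUCTION

Every analysis of an RD design must decide how far from the threshold the data remain relevant. Frequentist methods do this through a bandwidth, derived from an assumed order of smoothness (Hahn, Todd, and Van der Klaauw, 2001; Imbens and Kalyanaraman, 2012; Calonico, Cattaneo, and Titiunik, 2014) or an assumed bound on a derivative (Armstrong and Kolesár, 2018a). Chib, Greenberg, and Simoni (2023), henceforth CGS, proposed to keep all the data, add flexibility in a *soft window* around the threshold, and let the marginal likelihood choose the window. Their large sample analysis does not cover this choice. It sets the number of knots from a known smoothness $\delta$ and states the rate $(\log n/n)^{\delta/(2\delta+1)}$.

This article determines how well the marginal likelihood can do. With a suitable prior on the windows, it is asymptotically optimal among all procedures, including the constant. The benchmark is
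$$
\psi_n=\Omega\left(\frac{2\log\log n}{n}\right)^{\delta/(2\delta+1)},
$$
where $\Omega$ is the largest change in the effect that the smoothness class permits at unit Fisher distance. Assume that the outcome model is correct near the threshold, that the true values there lie within the bounds of the prior, and that $\delta\le r+1$, where $r$ is the polynomial degree in the prior. We prove three results.

1. One posterior concentrates within $(1+o(1))\psi_n$ of the effect, over each Taylor or Hölder class. The prior does not use the order, the radius, or the type of the class.
2. For any estimator and almost every $\delta$, the constant cannot be reduced.
3. If the Taylor remainder has a nondegenerate leading term, the same posterior finds a window of order $n^{-1/(2\delta+1)}$, and the iterated logarithm disappears.

In the fuzzy design, the results allow type probabilities that vary with the forcing variable, and they need no separation between the outcome distributions of the types.

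Several strands of earlier work are close. Under power losses, adaptation at a point costs a power of $\log n$ (Lepski, 1990). Exact constants for that problem were obtained in Gaussian white noise by Lepski and Spokoiny (1997), Tsybakov (1998), and Klemelä and Tsybakov (2001), using kernels tailored to the classes. Posterior contraction is a statement in probability, and for such statements an iterated logarithm is the familiar price; see Spokoiny (1996) and Armstrong and Kolesár (2018b). The rate is therefore not our contribution. Armstrong (2015) established it for adaptive testing at a point, including RD testing, with Gaussian errors and $\delta\le1$, and conjectured that a sharp constant exists. We find the sharp constant in the corresponding estimation problem.

On the Bayesian side, Branson et al. (2019) study Gaussian process priors in the sharp design. Hoffmann, Rousseau, and Schmidt-Hieber (2015) and Ročková and Rousseau (2024) obtain adaptive rates $(\log n/n)^{\delta/(2\delta+1)}$, uniformly over locations, in correctly specified Gaussian models. To our knowledge, no posterior has been shown to attain an exact adaptive constant at a point, and no such constant was known for a fuzzy design.

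We borrow the link with optimal recovery from Donoho (1994), and the testing approach to posteriors from Ghosal and van der Vaart (2007). Barely summable prior weights were used to reach the iterated logarithm by Robbins (1970). The lower bound uses a truncated likelihood-ratio argument of the kind in Dümbgen and Spokoiny (2001).

Section 2 treats the sharp design, and Section 3 evaluates the constant in an example. Section 4 treats the fuzzy design, Section 5 covers other outcome models, and Section 6 concludes. Proofs are in Appendixes A and B.

## 2. SHARP RD DESIGN

Place the threshold at zero and let the forcing variable $z$ lie in $[-1,1]$. The treatment is $x=I[z\ge0]$, and the observed outcome is $y=(1-x)y_0+xy_1$.

**Assumption 1** (Sampling). The $n$ observations are independent and identically distributed. The density $\rho$ of $z$ has one-sided limits $\rho_-,\rho_+\in(0,\infty)$ at zero.

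**Assumption 2** (Local model). For some $\bar z>0$ and all $|z|\le\bar z$, $y_j=g_j(z)+\sigma_j(z)\varepsilon_j$ for $j=0,1$. Given $z$, $\varepsilon_j$ is standard student-$t$ with known $\nu>2$. For $|z|>\bar z$, the law of the outcome is arbitrary.

Collect the unknown functions in the curve $f=(g_0,g_1,\log\sigma_0,\log\sigma_1)$, with values in $\mathbb R^d$, $d=4$. Write $p_-(\cdot|f(z))$ and $p_+(\cdot|f(z))$ for the outcome densities to the left and right of zero. With $\Delta(\theta)=\theta_2-\theta_1$, the RD average treatment effect is $\Delta(f(0))$. We denote the true curve by $f^*$ and the true effect by $\Delta^*$.

**Assumption 3** (Smoothness). On $[-\bar z,\bar z]$, $f^*=P^*+u^*$, where $P^*$ is a polynomial of degree less than $\delta$ and $u^*\in\mathcal U$. For some $\delta>0$ and $L\in(0,\infty)^d$, $\mathcal U$ is one of two classes of functions $u:\mathbb R\to\mathbb R^d$:

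- the *Taylor class* (Sacks and Ylvisaker, 1978) of measurable $u$ with $|u_i(t)|\le L_i|t|^\delta$;
- the *Hölder class* of $u\in C^k$, $k=\lceil\delta\rceil-1$, with $u(0)=\dots=u^{(k)}(0)=0$ and $|u_i^{(k)}(t)-u_i^{(k)}(s)|\le L_i|t-s|^{\delta-k}$.

### 2.1. Soft Windowing

For $j\ge0$, define the windows, rings, and nominal sample sizes
$$
W_j=[-2^{-j},2^{-j}],\qquad R_j=W_j\setminus W_{j+1},\qquad N_j=n2^{-j}.
$$
We write $|\cdot|$ for the maximum norm, $\|\cdot\|_j$ for the supremum norm on $W_j$, and $\|\cdot\|=\|\cdot\|_0$. Fix an integer $r\ge0$, and let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree at most $r$.

A *ring spline* is a function on $R_0$ whose coordinates are cubic splines, with $m$ equally spaced interior knots on each half of $R_0$.

The curve is built from the outside in. A polynomial is passed from each window to the next. If a window is *active*, the polynomial is perturbed and a spline is added on that window's ring. Otherwise the polynomial passes through unchanged.

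### 2.2. Prior Distribution

Fix a bound $B>0$. The prior $\Pi$ has three parts.

*Active windows.* The set $\mathcal J$ of active indices contains $0$. Its successive gaps are independent. A gap is infinite with probability $1/2$, and equals $m\ge1$ with probability
$$
\pi_m\propto\frac1{m\log^2(m+1)},\qquad \sum_m\pi_m=\frac12 .
$$
Let $K=\max\mathcal J$, which is finite almost surely.

*Polynomials.* Set $P_{-1}=0$. If $j\notin\mathcal J$, set $P_j=P_{j-1}$. If $j\in\mathcal J$, set
$$
P_j(z)=P_{j-1}(z)+N_j^{-1/2}\xi_j(2^jz).
$$
Given the past, $\xi_j\in\mathcal P$ is drawn from the density $\varphi(\xi)\propto(1+\|\xi\|)^{-\kappa}$, $\kappa=\dim\mathcal P+1$, conditioned on $\|P_j\|_j\le B$.

*Splines.* If $j\notin\mathcal J$, set $S_j=0$. If $j\in\mathcal J$, draw an independent ring spline $S_j$. It has $m\ge1$ knots with probability $2^{-m}$ and independent standard Laplace B-spline coefficients.

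The curve is
$$
f(z)=P_j(z)+\big[N_j^{-1/2}S_j(2^jz)\big]\quad(z\in R_j),\qquad f(0)=P_K(0),
$$
where the brackets truncate each coordinate to $[-1,1]$. Thus $f=P_K$ on $W_{K+1}$. The windows are shared by all coordinates and by both sides of the threshold.

### 2.3. Posterior Distribution

The posterior $\Pi(\cdot|\text{data})$ applies the likelihood $\prod_ip_\pm(y_i|f(z_i))$ to all $n$ observations, including those for which it is wrong. It is well defined because $|f|\le B+1$. The posterior probability of a set of windows $\mathcal J$ is proportional to its prior probability times its marginal likelihood.

### 2.4. Large Sample Analysis

Fix $\rho$, $\bar z$, a constant $B'>0$, and a reference value $\theta_0$ with $|\theta_0|<B$. Let $\mathcal F_n(\mathcal U)$ be the set of data distributions that satisfy Assumptions 1–3 with
$$
\|P^*-\theta_0\|\le B',\qquad |f^*(0)-\theta_0|\le1/\log n .
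$$
As in local minimax theory, the second restriction only fixes the point at which information is evaluated. The prior does not use $\theta_0$.

Let $I_\pm$ be the Fisher information matrices of $p_\pm$ at $\theta_0$, and let $J_\pm=\rho_\pm I_\pm$. Define
$$
\|v\|_{J,T}^2=\int_{-T}^0v'J_-v\,dt+\int_0^Tv'J_+v\,dt,\qquad \|v\|_J=\|v\|_{J,\infty},
$$
and, with $\ell=\log\log n$,
$$
\Omega=\sup\big\{|\Delta(Q(0))|:\ Q\in\mathcal P,\ u\in\mathcal U,\ \|Q-u\|_J\le1\big\},\qquad \psi_n=\Omega\,(2\ell/n)^{\delta/(2\delta+1)}. \tag{2.1}
$$
Appendix A shows that $0<\Omega<\infty$. For noninteger $\delta<r+1$, only polynomials of degree below $\delta$ contribute, so $\Omega$ does not depend on $r$.

#### 2.4.1. Exact Posterior Contraction

**THEOREM 2.1.** *Let $\mathcal U$ be a Taylor or Hölder class of order $\delta\in(0,r+1]$. For every $\eta>0$,*
$$
\sup_{\mathcal F_n(\mathcal U)}\mathbf E\,\Pi\big(|\Delta(f(0))-\Delta^*|>(1+\eta)\psi_n\,\big|\,\text{data}\big)\to0 .
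$$

In particular, the posterior median is within $(1+\eta)\psi_n$ of the effect with probability tending to one. The next theorem shows that the constant is the best possible.

**THEOREM 2.2.** *For every sequence of possibly randomized estimators $\hat\Delta_n$, there is a Lebesgue-null set of orders with the following property. For every $\delta\in(0,r+1]$ outside this set, every Taylor or Hölder class $\mathcal U$ of order $\delta$, and every $\eta\in(0,1)$,*
$$
\liminf_{n\to\infty}\ \inf_{\mathcal F_n(\mathcal U)}\mathbf P\big(|\hat\Delta_n-\Delta^*|\le(1-\eta)\psi_n\big)=0 .
$$

A posterior draw is a randomized estimator, so the bound applies to every prior. The exceptional set cannot be dropped, because a local polynomial estimator tuned to one $\delta$ has error $o_P(\psi_n)$ at that $\delta$. Such gains are confined to null sets, as with superefficiency in parametric models.

The iterated logarithm is a worst-case price. The posterior does not pay it when the remainder has a leading term.

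**THEOREM 2.3.** *Fix a distribution that satisfies Assumptions 1 and 2 with $f^*(0)=\theta_0$. Let $\delta\in(0,r+1)$ be a noninteger, or let $\delta=r+1$. Suppose that*
$$
f^*(z)=P^*(z)+\gamma_\pm|z|^\delta+o(|z|^\delta)\quad\text{as }z\to0\pm,
$$
*where $\deg P^*<\delta$, and that $J_-\gamma_-\ne0$ or $J_+\gamma_+\ne0$. Then, for every $M_n\to\infty$, the posterior probability of*
$$
|\Delta(f(0))-\Delta^*|\le M_nn^{-\delta/(2\delta+1)}\quad\text{and}\quad M_n^{-1}\le2^{-K}n^{1/(2\delta+1)}\le M_n
$$
*tends to one in probability.*

For example, let $r=1$ and let $f^*$ be twice continuously differentiable, with $g_0''(0)\neq0$ or $g_1''(0)\ne0$. The posterior then finds a window of order $n^{-1/5}$ and contracts at the rate $n^{-2/5}$.

#### 2.4.2. Main Idea of the Proofs

CGS pass from an empirical $L_2$ rate to the effect by bounding the norm of an evaluation functional by a constant. We cannot use that step, since with $m$ equally spaced knots the norm grows like $m^{1/2}$. Instead we condition on everything outside a window. The observations outside then cancel from Bayes' formula, which is why their distribution is irrelevant.

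There are of order $\log n$ scales at which a feature of the curve could hide. The prior charges at most $(1+o(1))\ell$, in log probability, to activate any one of them. Fitting a shape there costs only $O(\ell^{1/2})$, because the perturbations are scaled by the local noise level. The posterior therefore corrects any misfit worth more than $(1+o(1))\ell$ in log likelihood. By (2.1), a smaller misfit moves the effect by at most $(1+o(1))\psi_n$.

Summability of the $\pi_m$ keeps the posterior from refining where there is only noise. Conversely, a feature worth less than $(1-\eta)\ell$ cannot be detected by any method when its scale is unknown.

## 3. EXAMPLE: SHARP DESIGN

In the sharp design the matrices $J_\pm$ are diagonal, so the scale coordinates of $Q$ and $u$ can be set to zero in (2.1). Hence $\Omega$ does not depend on the radii for the scale functions, and the proof of Theorem 2.2 applies within the constant-scale model of CGS. The relevant entries of $J_\pm$ are
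$$
\iota_0=\frac{\rho_-(\nu+1)}{(\nu+3)\sigma_0^2(0)},\qquad \iota_1=\frac{\rho_+(\nu+1)}{(\nu+3)\sigma_1^2(0)} .
$$

Let $\delta<1$, and write $L_{g_j}$ for the radius for $g_j$. In both classes, the cheapest perturbation of $g_j$ with height $a_j$ is $(a_j-L_{g_j}|t|^\delta)_+$. Its squared norm is
$$
\iota_j\,a_j^{2+1/\delta}L_{g_j}^{-1/\delta}\,\frac{2\delta^2}{(\delta+1)(2\delta+1)} .
$$
Maximizing $a_0+a_1$ subject to these two terms summing to one gives
$$
\Omega=\left\{\frac{(\delta+1)(2\delta+1)}{2\delta^2}\right\}^{\frac{\delta}{2\delta+1}}\left\{\sum_{j=0,1}\big(L_{g_j}\iota_j^{-\delta}\big)^{\frac1{\delta+1}}\right\}^{\frac{\delta+1}{2\delta+1}} .
$$
For larger $\delta$, a closed form is not generally available. The posterior attains $\Omega$ without solving the extremal problem.

## 4. FUZZY RD DESIGN

### 4.1. Assumptions

As in CGS, a subject is a complier, a never-taker, or an always-taker. We let the type probabilities $q_c,q_n,q_a>0$ depend on $z$. Write $t_0,t_1,t_{0n},t_{1a}$ for the student-$t$ densities of untreated compliers, treated compliers, never-takers, and always-takers. Each has its own location and scale function.

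**Assumption 4** (Local model). For $|z|\le\bar z$, the density of $(x,y)$ given $z$ is given by the following table. For $|z|>\bar z$, the law of $(x,y)$ is arbitrary.

| | $x=0$ | $x=1$ |
|---|---|---|
| $p_-$ (for $z<0$) | $q_ct_0+q_nt_{0n}$ | $q_at_{1a}$ |
| $p_+$ (for $z\ge0$) | $q_nt_{0n}$ | $q_ct_1+q_at_{1a}$ |

The curve now has $d=10$ coordinates: $g_0$, $g_1$, $g_{0n}$, $g_{1a}$, the four log scales, $\log(q_n/q_c)$, and $\log(q_a/q_c)$. The complier effect is again $\Delta(f(0))=g_1(0)-g_0(0)$. The prior is that of Section 2.2.

### 4.2. Large Sample Analysis

**THEOREM 4.1.** *Replace Assumption 2 by Assumption 4, and compute $J_\pm$ and $\Omega$ from the densities in the table. Then Theorems 2.1–2.3 hold for the complier effect.*

The components of a mixture cell may coincide at the threshold, in which case that cell alone does not identify them. The proof needs only that $J_-+J_+$ be nonsingular. This always holds, because each noncomplier type is observed unmixed on one side.

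## 5. EXTENSION

Both designs are special cases of the following model for a general outcome $Y$.

**Assumption 5** (Regular local model). For $|z|\le\bar z$, $Y$ has density $p_\pm(\cdot|f^*(z))$. Elsewhere its law is arbitrary. Moreover:

(i) $p_\pm(Y|\theta)$ is positive and real analytic in $\theta\in\mathbb R^d$.

(ii) For each sign and each $\theta$, there are a neighborhood of $\theta$ and a function $G\ge1$ such that the partial derivatives of $\log p_\pm$ of order $s=1,2,3$ are bounded there by $G(Y)^s$, and $\int e^{cG}p_\pm(\cdot|\theta)<\infty$ for some $c>0$.

(iii) If $p_\pm(\cdot|\theta)=p_\pm(\cdot|\theta_0)$ almost everywhere for both signs, then $\theta=\theta_0$. The matrix $I_-+I_+$ is nonsingular.

**THEOREM 5.1.** *Replace Assumption 2 by Assumption 5, and let $\Delta$ be any nonzero linear form on $\mathbb R^d$. Then Theorems 2.1–2.3 hold.*

This covers Gaussian errors in either design, with $G=C(1+y^2)$. It also covers logit and Poisson outcomes in the sharp design.

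## 6. CONCLUSIONS

In a regular outcome model that is correct near the threshold, adaptive estimation of an RD effect has an exact efficiency bound for almost every smoothness order up to $r+1$. A full-data posterior that averages over soft windows attains it. This supports the proposal of CGS, although with a prior different from theirs.

The results are asymptotic and concern error in probability. Since $\log\log n$ grows slowly, they do not settle finite-sample rankings, and we have not studied computation. Nor do they say that credible intervals have uniform coverage, which is incompatible with adaptive length over these classes (Low, 1997).

## A. APPENDIX: THE CONSTANT $\Omega$

**LEMMA A.1.** *Suppose that $J_-+J_+$ is nonsingular.*

*(i) For finite $T>0$, $\|\cdot\|_{J,T}$ is a norm on $\mathcal P$. The same holds if the integrals are restricted to $R_0$.*

*(ii) $0<\Omega<\infty$. If $Q\in\mathcal P$, $u\in\mathcal U$, and $\|Q-u\|_J\le s$, then $|\Delta(Q(0))|\le\Omega s^{2\delta/(2\delta+1)}$.*

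*(iii) For noninteger $\delta$, the supremum in (2.1) is approached by pairs for which $\deg Q<\delta$ and $v=Q-u$ is bounded, has bounded support, and satisfies $\|v\|_J<1$.*

*Proof.* (i) If the seminorm of $Q$ vanishes, the polynomials $J_-Q$ and $J_+Q$ each vanish on an interval. They then vanish identically, so $Q=0$.

(ii) Finiteness follows from (i) and $|u(t)|\le C|t|^\delta$. A small smooth bump that is constant near zero shows that $\Omega>0$. The map $v\mapsto h^\delta v(\cdot/h)$ preserves $\mathcal P$ and $\mathcal U$ and multiplies $\|v\|_J^2$ by $h^{2\delta+1}$. This gives the inequality.

(iii) If $\deg Q>\delta$, the leading term of $Q$ makes $\|Q-u\|_J$ infinite. So $\deg Q\le k=\lceil\delta\rceil-1$.

In the Taylor class, replace $v$ by $vI[|t|\le T]$. This is admissible for large $T$, because $|Q_i(t)|\le L_i|t|^\delta$ for large $|t|$.

In the Hölder class, replace $v$ by $\chi v$, where $\chi(t)=\chi_0(m^{-1}\log|t|)$ and $\chi_0$ decreases smoothly from one on $(-\infty,0]$ to zero on $[1,\infty)$. For $|t|\ge1$ we have $|\chi^{(l)}(t)|\le C|t|^{-l}/m$ when $1\le l\le k+1$, and $|v^{(l)}(t)|\le C|t|^{\delta-l}$ when $l\le k$.

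Put $\vartheta=\delta-k$. The derivative of $(\chi v)^{(k)}-\chi v^{(k)}$ is at most $C|t|^{\vartheta-1}/m$, so this function has $\vartheta$-Hölder constant at most $C/m$. For $|s|\le|t|$ and $\bar s=\max(|s|,1)$,
$$
|\chi(t)v_i^{(k)}(t)-\chi(s)v_i^{(k)}(s)|\le L_i|t-s|^\vartheta+\frac{C\bar s^{\vartheta}}m\log\Big(1+\frac{|t-s|}{\bar s}\Big)\le\Big(L_i+\frac Cm\Big)|t-s|^\vartheta .
$$
Neither replacement changes $v(0)$ or increases $\|v\|_J$. Take $m$ large, and in both classes multiply by a constant slightly below one. ∎

## B. APPENDIX: PROOFS

We prove Theorems 2.1–2.3 under Assumption 5, which establishes Theorem 5.1. Section B.3 verifies that assumption in the two designs. The lemmas used below are proved in Section B.4.

### B.1. Notation

Constants $c,C>0$ may change from line to line, and all bounds are for large $n$.

By Assumption 5(ii), $p_\pm(\cdot|\theta')/p_\pm(\cdot|\theta)$ lies between $e^{-C|\theta'-\theta|G}$ and $e^{C|\theta'-\theta|G}$ for $\theta'$ near $\theta$. Taylor expansion and dominated convergence then give the following facts. The information identities hold, the information is continuous, and the moments of $G$ are locally bounded. The Hellinger distance $H$, with $H^2=\int(\sqrt p-\sqrt{p'})^2$, is Lipschitz in $\theta$ on compact sets. As $\theta,\theta'\to\theta_0$, with $e=\theta-\theta'$,
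$$
H^2=\tfrac14e'I_\pm e+o(|e|^2),\qquad \mathrm{KL}=\tfrac12e'I_\pm e+o(|e|^2),\qquad \chi^2+\int p\log^2(p/p')\le C|e|^2 . \tag{B.1}
$$

*Scales.* Fix any sequence of distributions in $\mathcal F_n(\mathcal U)$. Put
$$
j_0=\Big\lceil\frac{\log_2(n/(2\ell))}{2\delta+1}\Big\rceil,\qquad j_1=\Big\lceil\frac{\log_2n}{2\delta+1}\Big\rceil,\qquad \beta_j=N_j^{1/2}2^{-j\delta}.
$$
We consider indices with $|j-j_1|\le2\ell^2$. For these, $2^{-j}\le n^{-c}$, $N_j\ge n^c$, and $\log(1/\pi_j)=(1+o(1))\ell$. On $W_j$, both $P^*$ and $f^*$ tend uniformly to $\theta_0$, and $N_j^{1/2}\|f^*-P^*\|_j\le C\beta_j$. Also, $\beta_j\le1$ for $j\ge j_1$.

*Design.* Let $\mathcal Z_n$ be the event that, for all these $j$ and all intervals $I\subset[-1,1]$,
$$
\Big|N_j^{-1}\#\{i:2^jz_i\in I\}-\int_I\rho_{\operatorname{sgn}t}\,dt\Big|\le\eta_n .
$$
Chebyshev's inequality on a grid, with a union bound, gives $\mathbf P(\mathcal Z_n)\to1$ for some $\eta_n\to0$. Write
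$$
\bar\Pi(E)=\mathbf E\big[I[\mathcal Z_n]\,\Pi(E|\text{data})\big].
$$
Given a design in $\mathcal Z_n$, let $\mathbf E_f$ and $\mathbf E_*$ denote expectation over the outcomes in $W_j$ under $f$ and $f^*$. Let $\Lambda_j(f)$ be their likelihood ratio, and put $\Gamma_j(f)=\log\mathbf E_*\Lambda_j(f)^{-1}$. By (B.1),
$$
\Gamma_j(f)\le CN_j\|f-f^*\|_j^2\quad\text{if }\|f-f^*\|_j\le c. \tag{B.2}
$$

*Conditional prior.* Let $\mathcal H_j$ be generated by $\mathcal J\cap[0,j)$ and $(P_i,S_i)_{i<j}$. Suppose that the last active index before $j$ is $j-a$. Given $\mathcal H_j$, the next active index is $j+i$ with probability $\pi_{a+i}/(1/2+\sum_{m\ge a}\pi_m)$, and there is none with probability at least $1/2$. Let $\alpha$ be the conditional probability that $j$ is active, so that $\alpha\ge\pi_a\ge\pi_j$.

Define the rescaled errors
$$
b_j(f)=N_j^{1/2}(f-P^*)(2^{-j}\cdot),\qquad b^-=b_j(P_{j-1}),\qquad D_j=\|b_j(P_j)\|.
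$$
If $j$ is active, $b_j(P_j)$ has conditional density $\zeta^{-1}\varphi(b-b^-)$ on the set allowed by the bound $B$, where $\zeta\le1$ is the normalizing constant. The triangle inequality gives
$$
(1+\|b\|)^{-\kappa}\le\varphi(b-b^-)/\varphi(b^-)\le(1+\|b\|)^\kappa . \tag{B.3}
$$

*Subsequences.* Let $h=2^{-j_0}$ and $u_n=h^{-\delta}u^*(h\cdot)\in\mathcal U$. It suffices to prove convergence along a further subsequence of any subsequence. We may therefore assume that
$$
nh^{2\delta+1}/(2\ell)\to\lambda\in[2^{-2\delta-1},1],
$$
and that $u_n\to u\in\mathcal U$ weakly in $L_2[-T,T]$ for every $T$. The second assumption uses weak compactness for the Taylor class and the Arzelà–Ascoli theorem for the Hölder class. Finally, let $Q_K=h^{-\delta}(P_K-P^*)(h\cdot)$, so that
$$
\Delta(f(0))-\Delta^*=h^\delta\Delta(Q_K(0)).
$$

### B.2. Proofs for Section 2

#### B.2.1. Proof of Theorem 2.1

Fix $\eta>0$ and large integers $m$ and $m'$. We split according to the value of $K$.

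*Case 1: $K<j_0-m$.* By Lemma B.6(a), apart from an event of vanishing $\bar\Pi$-probability, $Q_K$ lies in
$$
\{Q\in\mathcal P:\lambda\|Q-u\|_{J,2^m}^2\le1+\eta\}.
$$
These sets are compact and decrease in $m$. On their intersection, Lemma A.1(ii) bounds $|\Delta(Q(0))|$ by $\Omega\{(1+\eta)/\lambda\}^{\delta/(2\delta+1)}$. For large $m$, the same bound multiplied by $1+\eta$ therefore holds on the $m$th set. Since $h^\delta\sim(2\lambda\ell/n)^{\delta/(2\delta+1)}$, the error is at most $(1+\eta)^2\psi_n$ for large $n$.

*Case 2: $K=j-1$ with $j_0-m<j\le j_0+m$.* Put $T=2^{j_0-j}$. By Lemma B.6(b), we may assume that $\lambda\|Q_K-u\|_{J,T}^2\le\eta'$, for any fixed $\eta'>0$.

If $\|Q-u\|_{J,T}=0$, then $J_\pm Q=J_\pm u$ almost everywhere on the respective sides. Since $|u(t)|\le C|t|^\delta$, this forces $J_\pm Q(0)=0$, and hence $Q(0)=0$. By compactness, for small $\eta'$ the error is at most $\psi_n$. There are only $2m$ values of $j$ to consider.

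*Case 3: $K=j-1$ with $j_0+m<j\le j_1+m'+1$.* The error is at most $CD_jN_j^{-1/2}$. It can exceed $\psi_n$ only if $D_j>x_j:=c\psi_nN_j^{1/2}$. Here
$$
x_j/\beta_j\ge c2^{m\delta},\qquad x_j^2\ge c2^{-m'}\ell^{2\delta/(2\delta+1)}\to\infty .
$$
For $m$ large, Lemma B.4 applies with $M=1/\pi_1$. The total probability is at most $\sum_jCe^{-cx_j^2}$. This tends to zero because $x_j^2$ doubles when $j$ decreases by one.

*Case 4: $K>j_1+m'$.* By Lemma B.5, the limiting probability of this case can be made arbitrarily small by taking $m'$ large.

The sequence of distributions and $\eta$ were arbitrary, so the theorem follows. ∎

#### B.2.2. Proof of Theorem 2.2

Let $\mathcal G$ be the set of noninteger $\delta$ at which the conclusion fails for some class and some $\eta$. For $\delta\in\mathcal G$, use Lemma A.1(iii) and the symmetry of the class to choose $v_\delta$ with $(1-\eta/2)\Omega\le\Delta(v_\delta(0))\le\Omega$. Put
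$$
h_\delta=(2\ell/n)^{1/(2\delta+1)},\qquad \epsilon_\delta=h_\delta^\delta,\qquad f_\delta=\theta_0+\epsilon_\delta v_\delta(\cdot/h_\delta).
$$
Let $\mathbf P_\delta$ and $\mathbf P_0$ be the sample distributions when the model holds on all of $[-1,1]$ with curves $f_\delta$ and $\theta_0$.

The polynomial part of $v_\delta$ has degree below $\delta$, so $f_\delta$ defines a member of $\mathcal F_n(\mathcal U)$ for large $n$. Under $\mathbf P_\delta$, an error of at most $(1-\eta)\psi_n$ implies that $\hat\Delta_n-\Delta(\theta_0)\in[\eta\psi_n/2,2\psi_n]$.

It follows that $\mathcal G$ is the union, over integers $T\ge2$, of the sets $\mathcal G_T$ on which
$$
\delta\ge1/T,\qquad |v_\delta(t)|\le T\,I[|t|\le T],\qquad \|v_\delta\|_J^2\le1-1/T,
$$
and
$$
\mathbf P_\delta\big(\epsilon_\delta/T\le\hat\Delta_n-\Delta(\theta_0)\le T\epsilon_\delta\big)\ge1/T\quad\text{for all }n\ge T. \tag{B.4}
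$$

Suppose that some $\mathcal G_T$ has positive outer measure. Then there are $T+1$ disjoint compact intervals $I$, each of which meets $\mathcal G_T$ in positive outer measure. Let $E_I$ be the union over $\delta\in I$ of the events in (B.4). The $E_I$ are disjoint for large $n$, because values of $\epsilon_\delta$ from different intervals differ by a power of $n$. We obtain a contradiction by showing that $\liminf\mathbf P_0(E_I)\ge1/T$ for each $I$.

Take a maximal $(\ell/\log n)$-separated subset of $I\cap\mathcal G_T$. It has $m_n\ge ce^\ell/\ell$ points. For each of them, let $\Lambda_\delta=d\mathbf P_\delta/d\mathbf P_0$ and
$$
\tilde\Lambda_\delta=\Lambda_\delta\,I\big[\log\Lambda_\delta\le(1-1/(2T))\ell\big].
$$
We have $nh_\delta\epsilon_\delta^2=2\ell$. By (B.1), under $\mathbf P_\delta$ the variable $\log\Lambda_\delta$ has mean $\ell(\|v_\delta\|_J^2+o(1))$ and variance $O(\ell)$, uniformly on $\mathcal G_T$. Hence, uniformly,
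$$
\mathbf E_0\tilde\Lambda_\delta\to1,\qquad \mathbf E_0\tilde\Lambda_\delta^2\le e^{(1-1/(2T))\ell}=o(m_n).
$$
For two points $\delta<\delta'$ of the subset, $h_\delta/h_{\delta'}\le e^{-c\ell}$. Independence, the Cauchy–Schwarz inequality, and the $\chi^2$ bound in (B.1) give
$$
\mathbf E_0\tilde\Lambda_\delta\tilde\Lambda_{\delta'}\le\mathbf E_0\Lambda_\delta\Lambda_{\delta'}\le(1+Ch_\delta\epsilon_\delta\epsilon_{\delta'})^n\le\exp\{C\ell(h_\delta/h_{\delta'})^{1/2}\}\to1 .
$$
The average of the $\tilde\Lambda_\delta$ therefore tends to one in $L_2(\mathbf P_0)$. The truncation removes vanishing mass, so the average of the $\mathbf P_\delta$ approaches $\mathbf P_0$ in total variation. By (B.4), $\mathbf P_0(E_I)\ge1/T-o(1)$.

Thus $\mathcal G$ is null. Adding the integers gives the exceptional set. ∎

#### B.2.3. Proof of Theorem 2.3

After reducing $\bar z$, Assumption 3 holds with a Taylor class. Moreover, $u_n$ converges locally uniformly to $u(t)=\gamma_{\operatorname{sgn}t}|t|^\delta$. On at least one half of $R_0$, $J_\pm u$ is not a polynomial of degree at most $r$. By homogeneity, $\inf_Q\|Q-u\|_{J,T}^2\ge cT^{2\delta+1}$. Lemma B.6(a) then gives $\bar\Pi(K<j_0-m)\to0$ for a large fixed $m$.

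Now let $j_0-m<j\le j_1$, so that $\beta_j\ge c$. Lemma B.4 gives a constant $C_2$ such that
$$
\bar\Pi(K=j-1,\ D_j>C_2\beta_j)\le Ce^{-c\beta_j^2}.
$$
For polynomials with $\|b_j(P)\|\le C_2\beta_j$, (B.1) and the preceding paragraph give $d_j(P,f^*)\ge c\beta_j$, where $d_j$ is defined in the proof of Lemma B.3. These polynomials are covered by a bounded number of the balls in (B.5). So there is a test against all of them with both error probabilities at most $Ce^{-c\beta_j^2}$.

Choose a template $w$, as defined before Lemma B.2, with $\|w-u\|\le\eta$. When $j-1\in\mathcal J$ and $\|b^-\|\le C_2\beta_j$, Lemma B.2(a) and (B.2) give
$$
Z_j\ge\exp\{-C\eta^2\beta_j^2-C_w(1+\beta_j)\}.
$$
For small $\eta$, Lemma B.1 then yields $\bar\Pi(K=j-1)\le Ce^{-c\beta_j^2}$.

Sum this bound over $j\le j_1-m'$ and apply Lemma B.5. This shows that $K-j_1$ is tight under $\bar\Pi$. For each fixed value of $K-j_1$, Lemma B.4 shows that $D_{K+1}$ is tight. The error is at most $CD_{K+1}N_{K+1}^{-1/2}$, and $N_{j_1}^{-1/2}\asymp n^{-\delta/(2\delta+1)}$. ∎

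### B.3. Verification for Sections 2 and 4

A student-$t$ density is analytic in its location and log scale. The derivatives of its logarithm are bounded uniformly in $y$ on compact parameter sets. The same holds for finite mixtures, because derivatives of the log mixture are polynomials, with bounded coefficients, in the derivatives of the log summands. This gives Assumption 5(i) and (ii).

In the sharp design, (iii) is immediate. In the fuzzy design, the subtraction used by Imbens and Rubin (1997) gives
$$
q_nt_{0n}=p_+(0,\cdot),\quad q_at_{1a}=p_-(1,\cdot),\quad q_ct_0=(p_--p_+)(0,\cdot),\quad q_ct_1=(p_+-p_-)(1,\cdot).
$$
So $(p_-,p_+)$ determines $\theta$.

If $e'(I_-+I_+)e=0$, the derivatives of $p_-$ and $p_+$ in the direction $e$ vanish. So do those of the four weighted densities. The constant function, the location score, and the scale score are linearly independent, so $e=0$. This completes the proofs of Theorems 2.1–2.3 and 4.1. ∎

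### B.4. Technical Lemmas

Put $Z_j=\int e^{-\Gamma_j}\,d\Pi(\cdot|\mathcal H_j)$.

**LEMMA B.1** (Conditioning). *Let $E$ be an event in the parameter space. Suppose that, for each design in $\mathcal Z_n$, a test $\phi$ based on the observations in $W_j$ satisfies $\mathbf E_*\phi\le e_1$ and*
$$
\int_E\mathbf E_f(1-\phi)\,d\Pi(\cdot|\mathcal H_j)\le e_2Z_j\quad\text{almost surely}.
$$
*Then $\bar\Pi(E)\le e_1+e_2^{1/2}$.*

*Proof.* Condition on the design and on the outcomes outside $W_j$, and let $\mu$ be the posterior based on those outcomes. Their likelihood is $\mathcal H_j$-measurable, so $\mu(\cdot|\mathcal H_j)=\Pi(\cdot|\mathcal H_j)$. Put
$$
Z=\int e^{-\Gamma_j}d\mu,\qquad U=(1-\phi)\int_E\Lambda_j\,d\mu,\qquad V=\int\Lambda_j\,d\mu .
$$
By hypothesis, $\mathbf E_*U\le e_2Z$. Jensen's inequality for the probability measure $d\tilde\mu=Z^{-1}e^{-\Gamma_j}d\mu$ gives
$$
V^{-1}\le Z^{-1}\int\Lambda_j^{-1}e^{-\Gamma_j}d\tilde\mu,
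$$
so $\mathbf E_*V^{-1}\le Z^{-1}$. Now $(1-\phi)\Pi(E|\text{data})=U/V\le1$. Its expectation is therefore at most $\mathbf E_*(U/V)^{1/2}$, which is at most $e_2^{1/2}$ by the Cauchy–Schwarz inequality. ∎

Call $w:[-1,1]\to\mathbb R^d$ a *template* if, for some $m$, it vanishes on $W_{m+1}$ and $w(2^{-i}\cdot)$ is a ring spline on $R_0$ for each $0\le i\le m$. Templates are dense in $L_2$. They also approximate uniformly any continuous function that vanishes at zero.

**LEMMA B.2** (Prior mass).

*(a) For each template $w$, there are a constant $C_w$ and a finite-dimensional space $V_w$ of bounded functions such that*
$$
\Pi\big(b_j(f)\in V_w,\ \|b_j(f)-\beta_jw\|\le C_w\,\big|\,\mathcal H_j\big)\ge\alpha\zeta^{-1}\varphi(b^-)\,e^{-C_w(1+\beta_j)} .
$$

*(b) $Z_j\ge\alpha\zeta^{-1}\varphi(b^-)e^{-C(1+\beta_j^2)}$.*

*(c) If $j\ge j_1$ and $\|b^-\|\le1$, then $Z_j\ge c$.*

*Proof.* For (a), impose three requirements.

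First, $j,\dots,j+m$ are active and no later index is. This has probability $\alpha\pi_1^m/2$.

Second, $D_{j+i}\le1$ for $0\le i\le m$. This is compatible with the bound $B$, because $|\theta_0|<B$. By (B.3), it has probability at least $c\zeta^{-1}\varphi(b^-)$ at the first step and at least $c$ at each later step.

Third, $S_{j+i}$ has the knots of $2^{-i/2}\beta_jw(2^{-i}\cdot)$, and its coefficients are within one of that spline's coefficients. This has probability at least $e^{-C_w(1+\beta_j)}$.

Under these requirements the truncation in the prior has no effect. Since B-splines are nonnegative and sum to one, (a) follows.

For (b), take $w=0$ and use (B.2). For (c), use (B.2) on the event that no index from $j$ on is active. ∎

**LEMMA B.3** (Testing). *There are constants $c_0$ and $C_0$ with the following property. For $x\ge C_0(1+\beta_j)$ and each design in $\mathcal Z_n$, some test $\phi$ based on $R_j$ satisfies $\mathbf E_*\phi\le Ce^{-cx^2}$ and*
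$$
\mathbf E_f(1-\phi)\le e^{-cD_j^2}\quad\text{whenever }D_j\ge x\text{ and }\sup|S_j|\le c_0D_j .
$$

*Proof.* Let $d_j^2(f,f')$ be the sum, over $z_i\in R_j$, of the squared Hellinger distances between the outcome distributions. We use the Le Cam–Birgé tests for product measures (Ghosal and van der Vaart, 2007, Lemma 2). There are universal constants $c_1,c_2>0$ such that, for each $f'$, some test $\phi'$ satisfies
$$
\max\{\mathbf E_*\phi',\ \mathbf E_f(1-\phi')\}\le e^{-c_1d_j^2(f',f^*)}\quad\text{whenever }d_j(f,f')\le c_2d_j(f',f^*). \tag{B.5}
$$

For curves bounded by $B+1$, we have $d_j(f,f')\le CN_j^{1/2}\sup_{R_j}|f-f'|$. We claim that
$$
d_j(P,P^*)\ge c\|b_j(P)\|\quad\text{for all }P\in\mathcal P\text{ with }\|P\|_j\le B. \tag{B.6}
$$
Otherwise $d_j(P,P^*)/\|b_j(P)\|\to0$ along a sequence for which $P(2^{-j}\cdot)\to\bar P$ and $b_j(P)/\|b_j(P)\|\to\bar b$.

Then $d_j^2(P,P^*)/N_j\to0$, so $p_\pm(\cdot|\bar P(t))=p_\pm(\cdot|\theta_0)$ for almost every $t$ in the corresponding half of $R_0$. By Fubini's theorem and analyticity, both identities hold for all real $t$. Assumption 5(iii) gives $\bar P\equiv\theta_0$. Now (B.1) applies, and shows that $\bar b$ has zero $J$-norm on $R_0$. Since $\|\bar b\|=1$, this contradicts Lemma A.1(i). So (B.6) holds.

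Take a maximal $1$-separated subset of $\{b_j(P):\|P\|_j\le B,\ \|b_j(P)\|\ge x\}$. For large $C_0$, each of its points $b_j(P')$ satisfies $d_j(P',f^*)\ge c\|b_j(P')\|$.

Let $\phi$ be the maximum of the corresponding tests (B.5). The number of points within a given radius grows polynomially, so $\mathbf E_*\phi\le Ce^{-cx^2}$. Each $f$ in the statement satisfies $d_j(f,P')\le C(1+c_0D_j)$ for a point with $\|b_j(P')\|\ge D_j-1$. For small $c_0$ and large $C_0$, (B.5) applies to $f$. ∎

**LEMMA B.4** (An inactive ring). *Let $E\subset\{j\notin\mathcal J\}$ satisfy $\Pi(E|\mathcal H_j)\le M\alpha$ for a number $M\ge1$. There is a constant $C_1$ such that*
$$
\bar\Pi(E,\ D_j>x)\le Ce^{-cx^2}\quad\text{for all }x>0\text{ with }x^2\ge C_1(1+\beta_j^2+\log M).
$$
*One may always take $M=1/\pi_j$. For $E=\{K=j-1\}$, one may take $M=1/\pi_1$.*

*Proof.* On $E$, $S_j=0$ and $D_j=\|b^-\|$. Use the test of Lemma B.3 together with Lemma B.2(b). Lemma B.1 then applies with
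$$
e_2\le CMe^{C(1+\beta_j^2)}\sup_{y>x}(1+y)^\kappa e^{-cy^2},
$$
which gives the bound when $C_1$ is large. The choices of $M$ follow from $\alpha\ge\pi_a$, with $a\le j$ in general and $a=1$ on $\{K=j-1\}$. ∎

**LEMMA B.5** (No refinement into noise). $\lim_{m'\to\infty}\limsup_n\bar\Pi(K>j_1+m')=0$.

*Proof.* Let $j_1+F$ be the first active index that is at least $j_1$, with $F=\infty$ if there is none. Fix a large integer $m$.

*Step 1: late activation is unlikely.* For $m\le T\le\ell^2$, put $T^+=2^T$ if $2^T\le\ell^2$, and $T^+=\infty$ otherwise. Let $E_T=\{T\le F<T^+\}$.

The gap probabilities are decreasing, so Lemma B.4 applies to $E_T$ at $j_1$ with $M=\min(T^+,e^{2\ell})$. In both cases $\log M\le2\cdot2^{T/2}$. Hence
$$
\bar\Pi(E_T,\ D_{j_1}>2^{T/2})\le Ce^{-c2^T}.
$$

Next take $j=j_1+T$. On the $\mathcal H_j$-measurable event $\{F\ge T,\ D_{j_1}\le2^{T/2}\}$, we have $\|b^-\|\le1$ and $a>T$. The conditional prior probability of any further activation is then at most $2\sum_{i>T}\pi_i\le C/\log T$. Lemma B.1 with $\phi=0$, together with Lemma B.2(c), gives
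$$
\bar\Pi(E_T,\ D_{j_1}\le2^{T/2})\le C(\log T)^{-1/2}.
$$
Summing both bounds over $T=m,2^m,2^{2^m},\dots$ up to $\ell^2$ yields
$$
\bar\Pi(m\le F<\infty)\le C(\log m)^{-1/2}.
$$

*Step 2: early activation ends soon.* Let $j_1\le j<j_1+m$ and $E=\{j\in\mathcal J,\ K>j+m''\}$. Given $\mathcal H_j$ and $j\in\mathcal J$, the variable $K-j$ is independent of $(P_j,S_j)$ and has the prior distribution of $K$. Also, $\sup|S_j|$ exceeds $y$ with prior probability at most $Ce^{-y}$.

Use the test of Lemma B.3 at level $x$. By (B.3), the integral in Lemma B.1 is at most
$$
\alpha\zeta^{-1}\varphi(b^-)\,\Pi(K>m'')\int(1+\|b\|)^\kappa\Big\{I[\|b\|<x]+e^{-c\|b\|^2}+Ce^{-c_0\|b\|}\Big\}db .
$$
The factor $\alpha\zeta^{-1}\varphi(b^-)$ cancels against the one in Lemma B.2(b), however large $b^-$ may be. Hence
$$
\bar\Pi(E)\le Ce^{-cx^2}+Cx^\kappa\,\Pi(K>m'')^{1/2}.
$$

If $K>j_1+m+m''$, then either $m\le F<\infty$ or one of these $m$ events occurs. Let $m''$, then $x$, and then $m$ tend to infinity. ∎

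**LEMMA B.6** (The exact threshold). *Let $j-j_0$ be a fixed integer, let $T=2^{j_0-j}$, and let $\eta>0$. Then*

*(a) $\bar\Pi\big(K<j,\ \lambda\|Q_K-u\|_{J,T}^2>1+\eta\big)\to0$;*

*(b) $\bar\Pi\big(K=j-1,\ \lambda\|Q_K-u\|_{J,T}^2>\eta\big)\to0$.*

*Proof.* Here $\beta_j^2\asymp\ell$. By Lemma B.4 with $M=1/\pi_j$, we may restrict attention to $\|b^-\|\le C\ell^{1/2}$. Then $Q=h^{-\delta}(P_{j-1}-P^*)(h\cdot)$ ranges over a fixed bounded subset of $\mathcal P$, and $Q_K=Q$ on $\{K<j\}$.

*Likelihood.* Let $V$ be a fixed finite-dimensional space of bounded functions on $[-T,T]$. Uniformly over $w$ in bounded subsets of $V$,
$$
\ell^{-1}\log\Lambda_j\big(P^*+h^\delta w(\cdot/h)\big)=-\lambda\|w-u_n\|_{J,T}^2+o_P(1). \tag{B.7}
$$
To see this, expand each log density around $f^*(z_i)$, with increment $h^\delta(w-u_n)(z_i/h)$. The functions $w-u_n$ are bounded linear combinations of $u_n$ and a basis of $V$, so only finitely many sums need to be controlled.

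The linear sums have mean zero and variance $O(nh^{2\delta+1})=O(\ell)$. The quadratic term has mean $-\frac12nh^{2\delta+1}(\|w-u_n\|_{J,T}^2+o(1))$, and its component sums have variance $O(nh^{4\delta+1})=o(1)$. The remainder is $O_P(nh^{3\delta+1})=o_P(1)$ by Assumption 5(ii). This proves (B.7).

*Prior.* Choose $w$ on $[-T,T]$ such that $T^{-\delta}w(T\cdot)$ is a template and $\lambda\|w-u\|_{J,T}^2\le\eta/2$. Lemma B.2(a) gives an event of conditional prior probability at least $\alpha e^{-C\sqrt\ell}$. On this event, $f=P^*+h^\delta\tilde w(\cdot/h)$ on $W_j$, where $\tilde w$ lies in a fixed finite-dimensional space and $\sup|\tilde w-w|=O(\ell^{-1/2})$.

*Comparison.* Apply (B.7) to $\tilde w$ and to $Q$, and subtract. The terms $\|u_n\|_{J,T}^2$ cancel, and weak convergence handles the cross terms. Uniformly over these $f$ and $Q$,
$$
\ell^{-1}\log\frac{\Lambda_j(f)}{\Lambda_j(P_{j-1})}\ge\lambda\|Q-u\|_{J,T}^2-\eta/2+o_P(1).
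$$
Given $\mathcal H_j$, the observations outside $W_j$ cancel from the posterior. Therefore
$$
\Pi(K<j\,|\,\mathcal H_j,\text{data})\le\alpha^{-1}\exp\big\{-\ell\big(\lambda\|Q-u\|_{J,T}^2-\eta/2+o_P(1)\big)\big\},
$$
where the $o_P(1)$ term is uniform over the histories considered.

In (a), $\alpha^{-1}\le1/\pi_j=e^{(1+o(1))\ell}$. In (b), $\alpha^{-1}\le1/\pi_1$. In both cases the bound is at most $e^{-\eta\ell/4}$ with probability tending to one. Integrating over $\mathcal H_j$ completes the proof. ∎
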